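# Adversarial Reinforcement Learning at the Stochastic Bandit Rate with General Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with adversarial losses, bandit feedback and unknown transitions has mostly been analyzed in tabular and linear models. We determine its minimax regret over $T$ episodes, up to a polynomial in the horizon $H$ and logarithmic factors, for every function class that is symmetric under reflection and contains the losses and all one-step backups. The regret is $T\varepsilon_T$, where $\varepsilon_T$ is the scale $\varepsilon$ at which the star number of the convex hull of the class crosses $T\varepsilon^2$. This is also the rate of stochastic bandits over that hull. The upper bound holds against oblivious adversaries and uses no simulator, coverage condition or covering number. With the same factors suppressed, it gives $\sqrt{SAT}$ for tabular MDPs, $\sqrt{dT}$ for linear MDPs with finitely many actions, $\sqrt{\gamma_TT}$ for kernel MDPs, and $T^{(\beta+p)/(2\beta+p)}$ for $\beta$-Hölder MDPs in dimension $p$. The algorithm is an actor-critic method whose regret depends only on the bias and the mean squared error of its critic.

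## 1 Introduction

Adversarial Markov decision processes (MDPs) model an agent whose environment has fixed dynamics but whose objective changes arbitrarily over time (Even-Dar et al., 2009). The problem is hardest when the dynamics are unknown and only the incurred losses are observed. With $S$ states and $A$ actions, the standard regret bounds scale as $S\sqrt{AT}$ (Jin et al., 2020; Luo et al., 2021), while the lower bound scales as $\sqrt{SAT}$. Tiapkin et al. (2025) closed this gap under full-information feedback. In linear MDPs, a long line of work has reached the rate $\sqrt T$ (Liu et al., 2024, 2026). For kernel, smooth or general classes, we know of no rate-optimal result. The underlying question is the same in each case: do adversarial losses and unknown dynamics together force more regret than a stochastic bandit over the same convex class?

We show that they do not, apart from a polynomial in the horizon and logarithmic factors. Our algorithm, *Rejection-Sampled Actor Critic* (RSAC), takes any convex symmetric class $\mathcal F$. Its regret is controlled by the scale-sensitive star number of $\mathcal F$, and we prove a matching lower bound for each such class. Since an adversary can randomize, the characterization extends to non-convex classes through their convex hulls. The table lists some consequences, omitting a factor $H^{7/2}$ and logarithms in $A$ and $T$.

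| Function class | Regret of RSAC |
|---|---|
| Tabular | $\sqrt{SAT}$ |
| Linear in $d$ features | $\sqrt{dT}$ |
| Linear up to uniform error $\zeta$ | $\sqrt{dT}+\sqrt d\,\zeta T$ |
| RKHS ball with information gain $\gamma_T$ | $\sqrt{\gamma_TT}$ |
| $\beta$-Hölder ball on $[0,1]^p$, any $\beta>0$ | $T^{(\beta+p)/(2\beta+p)}$ |

The main obstacle is already visible in dimension $d$. To reach regret $\sqrt{dT}$, an exponential-weights policy must be able to change by a constant factor every $L\approx\sqrt{dT}$ episodes. Only about $L$ past episodes then resemble the current one. They support an estimation error of $\sqrt{d/L}$, but we can afford only $d/L$ per episode.

We overcome this in three steps. First, rejection sampling makes the recorded state-action pairs exactly i.i.d. while the policy keeps moving. Second, exchangeability makes a regression on these pairs nearly unbiased for the *average* of the changing action values. Third, we show that the actor pays only for the bias and the *squared* error of this estimate, both of which are about $d/L$. A bonus then transfers these errors from the comparator's state distribution to the learner's.

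Our bounds concern expected regret against an oblivious adversary, with i.i.d. initial states. We do not claim that the power of $H$ is optimal.

**Related Work.** For adversarial linear MDPs without a simulator, Dai et al. (2023) and Sherman et al. (2023) obtained the rates $T^{8/9}$ and $T^{6/7}$. Liu et al. (2024) obtained $\sqrt T$ inefficiently and $T^{3/4}$ efficiently. Liu et al. (2026) give an efficient rate-optimal algorithm that also handles aggregate feedback. Thus the rate $\sqrt T$ for linear MDPs is not new here. What lets our bound reach optimal nonparametric rates is that the effective dimension enters only through $\sqrt{dT}$, with no higher power of $d$ in any term.

Neu et al. (2024) study adversarial kernel contextual bandits, where $H=1$. For fixed losses, the optimal rates in kernel and smooth MDPs are discussed by Vakili (2024), Maran et al. (2024), and Hu and Simchi-Levi (2026). Foster et al. (2022) showed that convex hulls govern adversarial decision making.

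We use several existing techniques. Softmax actors with Monte Carlo critics, fitted on a reference distribution, appear in Agarwal et al. (2020). Feng et al. (2021) combine them with bonuses built from the width of a non-linear class (Russo and Van Roy, 2013; Wang et al., 2020). Rejection sampling toward a lagged policy, with a second-order analysis of the estimation error, was used for cross-learning in contextual bandits by Schneider and Zimmert (2023). That work is the closest technical precedent.

Our regression weights come from the duality between linear estimators and moduli of continuity (Donoho, 1994). Bonuses that cancel the actor's local error are due to Luo et al. (2021), and optimism by shrinking values is used by Cassel and Rosenberg (2024). The star number is due to Hanneke and Yang (2015), with a scale-sensitive version in Foster et al. (2021).

**Notation.** We write $[n]=\{1,\dots,n\}$. For a tuple $Z=(z_1,\dots,z_N)$, let $f(Z)=(f(z_i))_{i\le N}$ and $\|f\|_Z=\|f(Z)\|_2$. For a decision rule $\pi$ and a function $q$ of state and action, let $\langle\pi,q\rangle(s)=\sum_a\pi(a|s)q(s,a)$. The map $\operatorname{clip}$ projects $\mathbb R$ onto $[-1,2]$. Logarithms are natural.

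## 2 Setting

**Markov Decision Process.** The state space $\mathcal S$ is standard Borel, the action set $\mathcal A$ has finite size $A\ge2$, and $\mathcal X=\mathcal S\times\mathcal A$. An episode has $H$ steps. The initial distribution and the transition kernels $P_1,\dots,P_{H-1}$ are fixed and unknown. We write $x_h=(s_h,a_h)$ and $P_hg(x)=\mathbb E_{s'\sim P_h(\cdot|x)}g(s')$, with $P_Hg=0$. For a Markov policy $\pi=(\pi_h)_{h\in[H]}$, the expectation over its trajectory is $\mathbb E^\pi$, and the law of $x_h$ is $d_h^\pi$.

Before play begins, an adversary fixes losses $\ell_{k,h}:\mathcal X\to[0,1]$ for all $k\in[T]$ and $h\in[H]$. In episode $k$, the learner plays a policy $\pi^{(k)}$. It observes the trajectory and costs $c_h\in[0,1]$ with means $\ell_{k,h}(x_h)$. Each cost is drawn independently from a law that depends only on $(k,h,x_h)$; noiseless feedback is a special case. With $V_k^\pi=\mathbb E^\pi\sum_h\ell_{k,h}(x_h)$, the regret is

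$$\mathrm{Reg}_T=\mathbb E\sum_{k=1}^TV_k^{\pi^{(k)}}-\min_\pi\sum_{k=1}^TV_k^\pi .$$

The minimum is over all Markov policies.

**Function Class and Width.** We call a class $\mathcal F$ of measurable real functions a *ball* if it is convex, satisfies $\mathcal F=-\mathcal F$, and contains the constant $1$. A ball may be unbounded, so linear spaces containing $1$ qualify. For measurability only, we assume that some countable subclass is dense in $\mathcal F$ on every finite set of points.

For a tuple $Z$, a point $x$ and $u\in(0,1]$, define the *offset width*

$$w_u(Z,x)=\min\Big\{u,\ \sup_{f\in\mathcal F}\big[uf(x)-\tfrac14\|f\|_Z^2\big]\Big\}\in[0,u].\tag{1}$$

If $w_u(Z,x)=u$, set $\lambda_u(Z,x)=0$. Otherwise let $\lambda_u(Z,x)$ minimize

$$B(\lambda)+\|\lambda\|_2^2,\qquad\text{where}\quad B(\lambda)=\sup_{f\in\mathcal F}\big|uf(x)-\lambda^\top f(Z)\big|.\tag{2}$$

By Lemma D.1, the minimizer exists, is unique, and has value $w_u(Z,x)$. Uniqueness implies that permuting $Z$ permutes the weights in the same way.

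## 3 Algorithms

**Algorithm 1: Rejection-Sampled Actor Critic (RSAC)**

*Input:* a ball $\mathcal F$ and an integer $L\ge1$. Set $m=15H$, $M=16H$ and $\eta=1/(9H)$. Let $\pi_1^0$ be the uniform policy.

For each epoch $n=0,1,2,\dots$, until $T$ episodes have been played:

1. If $n\ge1$, set $\mu^n=\pi_1^{n-1}$ and define the bonus $b^n$ by (8).
2. Open $H$ empty critic logs and $m$ empty probe logs.
3. For each block $t=1,\dots,L$:
   - Match the next $M$ episodes to the $M$ logs by a uniformly random permutation. Play $\pi_t^n$ in all of them.
   - For each probe log, record its episode's trajectory with probability $\alpha_H(\pi_1^n)$, defined in (3).
   - If $n\ge1$, for each $h$ record the pair $(x_h,y_h)$ from the episode of critic log $h$ with probability $\alpha_h(\mu^n)$. Then compute $\pi_{t+1}^n$ by (5) and (6).
   - If $n=0$, set $\pi^0_{t+1}=\pi^0_t$.
4. Set $\pi_1^{n+1}=\pi_{L+1}^n$.

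### 3.1 High-level Framework

A *log* has $L$ entries, one per block, and an entry is blank if nothing was recorded. If $Z$ is a log of points, $Z_{\le t}$ denotes the tuple of points in its first $t$ entries.

The policy changes after each block, but every log is made to follow one fixed policy. For a trajectory of $\pi_t^n$ and a target policy $\mu$, the recording probability is

$$\alpha_h(\mu)=\frac12\prod_{i=1}^h\frac{\mu_i(a_i|s_i)}{\pi^n_{t,i}(a_i|s_i)}.\tag{3}$$

Lemma A.2 shows that this is at most one for the targets we use.

The probe logs of epoch $n-1$ and the critic logs of epoch $n$ share the target $\mu^n$. The probes therefore measure in advance how accurate the critics will be. Each step $h$ has its own critic log, so its sample points are independent of the policy updates at later steps within the epoch.

### 3.2 Policy Optimization

Fix an epoch $n\ge1$ and drop its index. Let $\bar b_h=\langle\mu_h,b_h\rangle$. Along an observed trajectory, start from $Y_{H+1}=0$ and compute

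$$\widehat R_h=c_h+1+Y_{h+1},\qquad Y_h=(1-b_h(x_h))\widehat R_h+1-\bar b_h(s_h),\qquad y_h=\frac{\widehat R_h}{3H}.\tag{4}$$

The added constants keep $Y_h$ nonnegative and $\widehat R_h$ at least one.

Let $Z_{\le t}$ and $y_{\le t}$ be the points and labels in critic log $h$ after block $t$. The critic estimates the cumulative action value over the first $t$ blocks, divided by $3HL$, as

$$\widehat g_{t,h}(x)=(1-b_h(x))\operatorname{clip}\big(\lambda_{t/L}(Z_{\le t},x)^\top y_{\le t}\big).\tag{5}$$

This estimate is refitted from scratch after every block. The actor applies it to the first policy of the epoch:

$$\pi_{t+1,h}(a|s)\propto\pi_{1,h}(a|s)\exp\big(-\eta\,\widehat g_{t,h}(s,a)\big).\tag{6}$$

### 3.3 Bonus Function

For a log $Z$ of points, let

$$\omega(Z,x)=\frac12\Big[w_1(Z_{\le L},x)+\frac1L\sum_{t=1}^{L-1}w_{t/L}(Z_{\le t},x)\Big]\in[0,1].\tag{7}$$

Let $Z_h^j$ be the log of step-$h$ points in probe log $j$ of epoch $n-1$. The bonus is

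$$b_h^n(x)=1-\prod_{j=1}^m\big(1-\omega(Z_h^j,x)\big).\tag{8}$$

A poorly covered pair has a bonus near one. This makes the pair look cheap, and it also suppresses the critic's error there through the factor $1-b_h$ in (5).

## 4 Theory

We state the results here and prove them in the Appendix. They use one complexity measure.

**Definition 1 (Star Number).** Points $x_1,\dots,x_r$ form a *$v$-star* if there are $f_1,\dots,f_r\in\mathcal F$ such that

$$f_i(x_i)=v\quad\text{and}\quad\sum_{j\ne i}f_i(x_j)^2<v^2\qquad\text{for every }i.$$

Let $\mathfrak s(v)$ be the supremum of the sizes of $v$-stars. The *critical scale* is

$$\varepsilon_T=\inf\{v\in(0,1]:\mathfrak s(v)\le Tv^2\},$$

with $\varepsilon_T=1$ if this set is empty.

Subsets of stars are stars, and rescaling the $f_i$ shows that $\mathfrak s$ is non-increasing. Since $1\in\mathcal F$, we have $\varepsilon_T\ge T^{-1/2}$. The number $\mathfrak s(v)$ is at most the eluder dimension at scale $v/2$.

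### 4.1 Main Results for RSAC

**Assumption 4.1 (Closedness).** The learner knows a ball $\mathcal F$ that contains every $\ell_{k,h}$. It also contains $P_hg$ for every $h$ and every measurable $g:\mathcal S\to[0,1]$.

For a linear space, this is the usual linear MDP condition. Wang et al. (2020) and Feng et al. (2021) use analogous conditions for general classes with fixed rewards.

**Theorem 4.1 (Regret of RSAC).** Suppose Assumption 4.1 holds. Let $\varepsilon\in(0,1]$ and let $D$ be a finite number with

$$D\ge\max\Big\{1,\int_\varepsilon^1\frac{\mathfrak s(v)}{v}\,dv\Big\}.$$

With $L=\lceil\sqrt{DT/(H\log A)}\rceil$, RSAC satisfies

$$\mathrm{Reg}_T\le5000\,H^{7/2}\sqrt{DT\log A}+120\,H^3\varepsilon T .$$

In particular, a suitable $L$ gives $\mathrm{Reg}_T=O\big(H^{7/2}\sqrt{\log A\,\log(eT)}\;T\varepsilon_T\big)$.

The following consequences use the star number bounds in Appendix D.

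**Linear and tabular cases.** A $d$-dimensional space has $\mathfrak s(v)\le16d$. Taking $\varepsilon=1/T$ gives

$$\mathrm{Reg}_T=O\big(H^{7/2}\sqrt{dT\log A\,\log(eT)}\big),$$

with no condition on the norms of features or parameters. Tabular MDPs have $d=SA$, so the extra factor $\sqrt S$ is unnecessary under bandit feedback as well.

In these cases RSAC is explicit. Let $\phi$ be the feature map and $\Sigma=\sum_{z\in Z}\phi(z)\phi(z)^\top$. If $\phi(x)$ lies in the range of $\Sigma$ and $u\,\phi(x)^\top\Sigma^\dagger\phi(x)<1$, then $\lambda_u(Z,x)^\top y$ is $u$ times the least-squares prediction. Otherwise it is zero. A policy can be evaluated at any state from the stored logs, so RSAC uses $\mathrm{poly}(d,A,H,T)$ arithmetic operations.

**Model misspecification.** The functions within uniform distance $\zeta$ of a $d$-dimensional space containing $1$ form a ball. On this ball, taking $\varepsilon=\min\{1,8\sqrt d\,\zeta+1/T\}$ adds $O(H^3\sqrt d\,\zeta T)$ to the linear bound.

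**Kernel classes.** Let $\mathcal F$ be an RKHS ball of radius $B_0$ that contains $1$. Let $\gamma_T=\sup\frac12\log\det(I+\mathbf K)$, where the supremum is over Gram matrices of $T$ points. Then

$$\mathrm{Reg}_T=O\Big(H^{7/2}\sqrt{(1+B_0^2)(1+\gamma_T)\,T\log A\,\log(eT)}\Big).$$

No eigenvalue decay condition is required.

**Hölder classes.** Let $\mathcal X\subseteq[0,1]^p$, and let $\mathcal F$ be a $\beta$-Hölder ball of fixed radius containing $1$. Then $\mathfrak s(v)=O(v^{-p/\beta})$. Taking $\varepsilon=T^{-\beta/(2\beta+p)}$ gives

$$\mathrm{Reg}_T=O\big(H^{7/2}\sqrt{\log A}\;T^{(\beta+p)/(2\beta+p)}\big),$$

with constants depending on $\beta$, $p$ and the radius.

If the actions form a cube, use a grid of mesh $T^{-1/\min\{\beta,1\}}$, so that $\log A=O(\log T)$. Every action-value function lies in $H\mathcal F$. Rounding a policy's actions to the grid, one step at a time, therefore costs $O(H^2/T)$ per episode.

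### 4.2 Main Results on the Minimax Regret

**Theorem 4.2 (Lower Bound).** Let $\mathcal F$ be a ball on any domain, and suppose $T\varepsilon_T^2\ge384$. There is a set of at most $T$ points with the following property. In the bandit problem with these points as arms, every algorithm has expected regret at least $T\varepsilon_T/96$ on some instance with Bernoulli costs. The mean loss of that instance is fixed over time and equals $(1+f)/2$ for some $f\in\mathcal F$.

We can now drop convexity. Let $\mathcal G$ be a class of $[0,1]$-valued functions on a domain $\Omega$, subject to the measurability convention of Section 2. Assume that $\mathcal G$ contains the constants in $[0,1]$ and is closed under the reflection $g\mapsto1-g$.

Given a known map $\phi:\mathcal S\times\mathcal A\to\Omega$, consider all instances whose losses and backups $P_hg$, for $g:\mathcal S\to[0,1]$, lie in $\mathcal G\circ\phi$. Let $\mathrm{Reg}_T^\star(\mathcal G,H)$ be the minimax regret over these instances, maximized over $(\mathcal S,\mathcal A,\phi)$ with $A\le T$.

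**Theorem 4.3 (Minimax Regret).** Let $\varepsilon_T$ be the critical scale of the ball $\operatorname{conv}\{2g-1:g\in\mathcal G\}$. If $T\varepsilon_T^2\ge384$, then for a universal constant $C$,

$$\frac{T\varepsilon_T}{96}\le\mathrm{Reg}_T^\star(\mathcal G,H)\le C\,H^{7/2}\log(eT)\;T\varepsilon_T .$$

The condition $T\varepsilon_T^2\ge384$ is used only for the lower bound. Some such condition is necessary, since the class of constants has zero regret.

## 5 Conclusion

For reflection-symmetric classes closed under backups, adversarial reinforcement learning has the regret of a stochastic bandit over the convex hull, up to horizon and logarithmic factors. The optimal power of $H$ remains undetermined. Our analysis also needs the losses within an epoch to be independent of the critic's noise. Whether the same rate holds against adaptive adversaries, or with high probability, is left open.

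## A Proof Setup

### A.1 Definition and Notation

Fix a Markov comparator policy $\pi^\star$. Let $\mathcal H_n$ be the history before epoch $n$, including the learner's coins. Then $\pi_1^n$ and $b^n$ are determined by $\mathcal H_n$, and $\mu^n$ is already determined by $\mathcal H_{n-1}$.

For a distribution $\nu$, a *$\nu$-log* is a log with independent entries. Each entry is blank with probability $1/2$ and is otherwise drawn from $\nu$.

Consider episode $k$ in block $t$ of an epoch $n\ge1$, and write $\pi=\pi_t^n$ and $b=b^n$. Starting from $\widetilde V_{k,H+1}=0$, define the optimistic values

$$\begin{aligned}R_{k,h}&=\ell_{k,h}+1+P_h\widetilde V_{k,h+1},\\ \widetilde Q_{k,h}&=(1-b_h)R_{k,h},\\ \widetilde V_{k,h}&=\langle\pi_h,\widetilde Q_{k,h}\rangle+1-\bar b_h .\end{aligned}\tag{9}$$

Let $J_k=\mathbb E_{s_1}\widetilde V_{k,1}(s_1)-2H$. If the bonus were zero, $J_k$ would equal $V_k^\pi$.

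**Lemma A.1 (Optimistic Values).** We have $1\le R_{k,h}\le3H$ and $R_{k,h}/(3H)\in\mathcal F$. In episode $k$, the label $y_h$ lies in $[0,1]$. Given the past up to $x_h$, its mean is $R_{k,h}(x_h)/(3H)$. Moreover, every Markov policy $\pi'$ satisfies

$$J_k-V_k^{\pi'}=\sum_{h=1}^H\mathbb E^{\pi'}\Big[\langle\pi_h-\pi'_h,\widetilde Q_{k,h}\rangle(s_h)-\bar b_h(s_h)-b_h(x_h)R_{k,h}(x_h)\Big].\tag{10}$$

*Proof.* Backward induction shows that $\widetilde V_{k,h}$ and $Y_h$ lie in $[0,3(H-h+1)]$. This gives the stated ranges.

By Assumption 4.1, $R_{k,h}$ is a nonnegative combination of elements of $\mathcal F$ with total weight $2+3(H-h)\le3H$. Since $\mathcal F$ is convex and contains $0$, it contains $R_{k,h}/(3H)$.

Taking conditional expectations in (4) reproduces (9), which gives the mean of the label. Finally, (9) can be rearranged as

$$\widetilde V_{k,h}=\langle\pi_h-\pi'_h,\widetilde Q_{k,h}\rangle-\bar b_h-\langle\pi'_h,b_hR_{k,h}\rangle+\langle\pi'_h,\ell_{k,h}+2+P_h\widetilde V_{k,h+1}\rangle .$$

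Take expectations under $\pi'$ and sum over $h$ to obtain (10). ∎

**Lemma A.2 (Law of the Logs).**

(a) At every step, state and action, $\pi_t^n/\pi_1^n\in[e^{-3\eta},e^{3\eta}]$. The likelihood ratio of any trajectory prefix under $\pi_t^n$ against $\pi_1^n$ lies in $[1/2,2]$. For $n\ge1$, the same holds against $\mu^n$.

(b) Fix $n\ge1$ and $h$. Given $\mathcal H_{n-1}$, the logs $Z_h^1,\dots,Z_h^m$ in (8) are independent $d_h^{\mu^n}$-logs.

(c) Fix $n\ge1$ and $h$. Let $\mathcal C$ be generated by $\mathcal H_n$, all permutations of epoch $n$, and the labeled critic logs $h+1,\dots,H$ of that epoch. Let $k_t$ be the episode matched to critic log $h$ in block $t$, and put $f_t=R_{k_t,h}/(3H)$. Then $f_1,\dots,f_L$ are determined by $\mathcal C$. Given $\mathcal C$, the labeled entries of critic log $h$ are independent, and their points form a $d_h^{\mu^n}$-log. A label recorded in block $t$ at point $x$ has mean $f_t(x)$.

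*Proof.* (a) The first claim follows from $\widehat g_{t,h}\in[-1,2]$. Applying it to two consecutive epochs gives $\pi_t^n/\mu^n\in[e^{-6\eta},e^{6\eta}]$. The prefix bounds follow from $e^{6\eta H}=e^{2/3}<2$.

(b) Let $\tau$ be a trajectory prefix ending in $x_h$. The transition factors cancel in the likelihood ratio, so

$$\mathbb P^{\pi_t^n}(d\tau)\,\alpha_h(\mu)=\tfrac12\,\mathbb P^\mu(d\tau).$$

Thus an episode is recorded with probability $1/2$, and a recorded prefix has the law induced by the target policy. Given the prefix, the rest of the episode still follows $\pi_t^n$.

In epoch $n-1$, every probe entry has target $\pi_1^{n-1}=\mu^n$. Its conditional law given all earlier episodes therefore depends only on $\mathcal H_{n-1}$. This proves (b).

(c) Condition on $\mathcal H_n$ and on the permutations, which may be drawn at the start of the epoch. Let $O_{t,j}$ be the labeled entry of critic log $j$ in block $t$.

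Given the earlier blocks, $O_{t,1},\dots,O_{t,H}$ are independent, because they come from distinct episodes of one fixed policy. By the calculation in (b), $O_{t,j}$ is blank with probability $1/2$, and otherwise its point has law $d_j^{\mu^n}$. The law of its label depends on the current policy only through $\pi^n_{t,j+1},\dots,\pi^n_{t,H}$.

By (5) and (6), $\pi^n_{t,i}$ is a function of $(O_{t',i})_{t'<t}$. Hence the joint law of the entries factors as

$$\prod_{t=1}^L\prod_{j=1}^HK_{t,j}\big(dO_{t,j}\mid O_{t',i}:t'<t,\ i>j\big).$$

The same law results from generating whole logs in the order $H,H-1,\dots,1$. Given the logs $i>h$, the entries of log $h$ are thus independent, with laws $K_{t,h}$. The function $f_t$ depends only on fixed quantities and on the policies at steps after $h$, so it is determined by $\mathcal C$. Lemma A.1 gives the mean of the labels. ∎

### A.2 Proof Sketch

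We split the regret of episode $k$ as

$$V_k^{\pi^{(k)}}-V_k^{\pi^\star}=\big(V_k^{\pi^{(k)}}-J_k\big)+\big(J_k-V_k^{\pi^\star}\big).$$

1. The first term is the bonus collected by the learner. Lemmas B.1 and B.2 bound it by the star number.
2. By (10), the second term consists of the actor's regret at individual states, minus the bonus at those states. Lemmas B.3 and B.4 bound this regret by a telescoping divergence plus an expected width.
3. Lemma B.5 shows that the bonus cancels the width term at every state. The comparator's distribution therefore never needs to be covered.

## B Analysis of RSAC

Throughout this section, $\varepsilon$ and $D$ are as in Theorem 4.1.

**Lemma B.1 (Expected Width).** Let $Z$ be a $\nu$-log, and let $x\sim\nu$ be independent of it. Then $\mathbb E\,w_{t/L}(Z_{\le t},x)\le\varepsilon+32D/L$ for every $t\in[L]$. The same bound holds for $\mathbb E\,\omega(Z,x)$.

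*Proof.* Put $u=t/L$ and fix $v\in(0,1)$. In a finite tuple $(z_i)_{i\in I}$, call an index $j$ *wide* if $w_u((z_i)_{i\ne j},z_j)>uv$. We claim that the number $W$ of wide indices is at most $16\,\mathfrak s(v)/v$.

For a wide index $j$, choose $f\in\mathcal F$ with

$$uf(z_j)-\tfrac14\sum_{i\ne j}f(z_i)^2>uv .$$

Then $c=f(z_j)>v$ and $\sum_{i\ne j}f(z_i)^2<4c$. The function $f_j=(v/c)f\in\mathcal F$ therefore satisfies

$$f_j(z_j)=v,\qquad\sum_{i\ne j}f_j(z_i)^2<4v .$$

Select each wide index independently with probability $v/8$. Given that $j$ is selected, the sum of $f_j(z_i)^2$ over the other selected indices has mean below $v^2/2$. By Markov's inequality, this sum is below $v^2$ with probability at least $1/2$. The selected indices with this property form a $v$-star, whose expected size is at least $vW/16$. This proves the claim.

Now draw $t+1$ independent points from $\nu$ and keep each with probability $1/2$. A given index is kept and is wide in the kept tuple with probability $\frac12\mathbb P(w_u(Z_{\le t},x)>uv)$. Summing over the indices gives

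$$\mathbb P\big(w_u(Z_{\le t},x)>uv\big)\le\frac{32\,\mathfrak s(v)}{(t+1)v}.$$

Since $0\le w_u\le u$,

$$\mathbb E\,w_u=u\int_0^1\mathbb P(w_u>uv)\,dv\le u\varepsilon+\frac{32uD}{t+1}\le\varepsilon+\frac{32D}L .$$

The bound on $\omega$ follows from (7). ∎

**Lemma B.2 (Cost of the Bonus).** Every episode $k$ in an epoch $n\ge1$ satisfies

$$\mathbb E\big[V_k^{\pi^{(k)}}-J_k\big]\le120H^3(\varepsilon+32D/L).$$

*Proof.* Apply (10) with $\pi'=\pi^{(k)}$, and change measure using Lemma A.2(a):

$$V_k^{\pi^{(k)}}-J_k\le2\sum_h\mathbb E^{\mu^n}\big[\bar b_h(s_h)+3Hb_h(x_h)\big]\le8H\sum_h\mathbb E_{x\sim d_h^{\mu^n}}b_h(x).$$

By (8), $b_h\le\sum_{j=1}^m\omega(Z_h^j,\cdot)$. Lemmas A.2(b) and B.1 show that each of the $H$ summands has expectation at most $m(\varepsilon+32D/L)$. Substitute $m=15H$. ∎

The next lemma allows arbitrary dependence among the errors at different times. This is what permits refitting the critic after every block.

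**Lemma B.3 (Actor Regret).** Let $0<\eta\le1/9$. Fix $q_1,\dots,q_L\in[0,1]^A$ and put $g_t=\frac1L\sum_{i\le t}q_i$. Fix distributions $\pi^\star,\mu,\pi_1$ on $\mathcal A$ with $0<\pi_1\le e^{3\eta}\mu$. Let $e_1,\dots,e_L$ be random vectors that satisfy, coordinatewise,

$$|e_t|\le2,\qquad|\mathbb Ee_t|\le\tfrac54\delta_t,\qquad\mathbb Ee_t^2\le\delta_t .$$

Set $\pi_{t+1}\propto\pi_1\exp(-\eta(g_t+e_t))$ and $\bar\delta=\frac12\big(\delta_L+\frac1L\sum_{t<L}\delta_t\big)$. Then

$$\mathbb E\sum_{t=1}^L\langle\pi_t-\pi^\star,q_t\rangle\le\frac L\eta\Big(\mathrm{KL}(\pi^\star\|\pi_1)-\mathbb E\,\mathrm{KL}(\pi^\star\|\pi_{L+1})\Big)+\frac\eta8+5L\langle\pi^\star+\mu,\bar\delta\rangle .$$

*Proof.* Define the deterministic, error-free iterates $p_1=\pi_1$ and $p_{t+1}\propto\pi_1e^{-\eta g_t}$. They satisfy $p_t\le e^{4\eta}\mu\le1.6\mu$.

*Error-free regret.* Hoeffding's lemma gives

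$$\mathrm{KL}(\pi^\star\|p_{t+1})-\mathrm{KL}(\pi^\star\|p_t)\le\frac\eta L\langle\pi^\star-p_t,q_t\rangle+\frac{\eta^2}{8L^2}.$$

Summing over $t$,

$$\sum_{t=1}^L\langle p_t-\pi^\star,q_t\rangle\le\frac L\eta\Big(\mathrm{KL}(\pi^\star\|\pi_1)-\mathrm{KL}(\pi^\star\|p_{L+1})\Big)+\frac\eta8 .\tag{11}$$

*The final iterate.* We have $\pi_{L+1}\propto p_{L+1}\exp(-\eta e_L)$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$,

$$\begin{aligned}\mathrm{KL}(\pi^\star\|\pi_{L+1})-\mathrm{KL}(\pi^\star\|p_{L+1})&=\eta\langle\pi^\star,e_L\rangle+\log\langle p_{L+1},\exp(-\eta e_L)\rangle\\&\le\eta\langle\pi^\star-p_{L+1},e_L\rangle+\eta^2\langle p_{L+1},e_L^2\rangle .\end{aligned}$$

Since $1.6(\frac54+\frac19)\le\frac52$, taking expectations gives

$$\frac L\eta\Big(\mathbb E\,\mathrm{KL}(\pi^\star\|\pi_{L+1})-\mathrm{KL}(\pi^\star\|p_{L+1})\Big)\le\frac52L\langle\pi^\star+\mu,\delta_L\rangle .\tag{12}$$

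*The intermediate iterates.* Fix $1\le t<L$, and write $p=p_{t+1}$, $q=q_{t+1}$ and $\xi=\eta e_t$. For $z\in[0,1]$, let $p^z\propto p\exp(-z\xi)$ and $\varphi(z)=\langle p^z,q\rangle$. Differentiation gives

$$\varphi'(0)=-\big\langle p,(q-\langle p,q\rangle)\xi\big\rangle,\qquad\varphi''(z)=\big\langle p^z,(q-\langle p^z,q\rangle)(\xi-\langle p^z,\xi\rangle)^2\big\rangle .$$

As $p^z\le e^{4\eta}p\le2p$, we have $|\varphi''(z)|\le\langle p^z,\xi^2\rangle\le2\langle p,\xi^2\rangle$. Both $p$ and $q$ are deterministic, so $\mathbb E\varphi'(0)$ involves only $\mathbb E\xi$. Taylor's theorem yields

$$\mathbb E\langle\pi_{t+1}-p_{t+1},q_{t+1}\rangle\le\big(\tfrac54\eta+\eta^2\big)\langle p,\delta_t\rangle\le\langle\mu,\delta_t\rangle .\tag{13}$$

Add (11), (12), and (13) for all $t<L$. ∎

**Lemma B.4 (Critic Error).** Let $f_1,\dots,f_L\in\mathcal F$ be fixed and $[0,1]$-valued. Consider a log with independent labeled entries whose points $Z$ form a $\nu$-log. Suppose that a label recorded at time $i$ and point $z$ lies in $[0,1]$ and has mean $f_i(z)$. Fix $x$ and $t$, and put

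$$U=\lambda_{t/L}(Z_{\le t},x)^\top y_{\le t},\qquad\theta=\frac1L\sum_{i\le t}f_i(x),\qquad w=w_{t/L}(Z_{\le t},x).$$

Then $|\mathbb E\operatorname{clip}(U)-\theta|\le\frac54\mathbb Ew$ and $\mathbb E(\operatorname{clip}(U)-\theta)^2\le\mathbb Ew$.

*Proof.* Let $u=t/L$ and $\bar f=\frac1t\sum_{i\le t}f_i\in\mathcal F$, so that $\theta=u\bar f(x)\in[0,u]$.

The first $t$ entries can be generated as follows. Independently draw $N\sim\mathrm{Bin}(t,1/2)$, points $z_1,\dots,z_N\sim\nu$, and a uniform permutation $\sigma$ of $[t]$. Place $z_i$ at time $\sigma(i)$ and then draw its label $y_i$.

The weights are permuted along with the points. Hence $U=\sum_i\lambda_iy_i$, where $\lambda=\lambda_u((z_1,\dots,z_N),x)$ does not depend on $\sigma$. Neither does $w$. Until the last step, we condition on $N$ and $z_1,\dots,z_N$. We will show that

$$|\mathbb EU-\theta|\le w,\qquad\mathbb E(U-\theta)^2\le w .\tag{14}$$

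If $w=u$, then $U=0$ and (14) is immediate. Otherwise $B(\lambda)+\|\lambda\|_2^2=w\le1$. Each $\sigma(i)$ is uniform, so $\mathbb EU=\sum_i\lambda_i\bar f(z_i)$ and $|\mathbb EU-\theta|\le B(\lambda)$.

Given $\sigma$, the variance of $U$ is at most $\|\lambda\|_2^2/4$. The remaining variance is that of the permutation statistic $\sum_ia_{i,\sigma(i)}$ (cf. Hoeffding, 1951), where $a_{ij}=\lambda_i(f_j(z_i)-\bar f(z_i))$. This statistic vanishes when $t=1$.

For $t\ge2$, each row of $(a_{ij})$ sums to zero. Thus for $i\ne i'$,

$$\mathbb E\big[a_{i,\sigma(i)}a_{i',\sigma(i')}\big]=-\frac1{t(t-1)}\sum_ja_{ij}a_{i'j}.$$

The variance of the statistic is therefore

$$\frac1{t-1}\sum_{i,j}a_{ij}^2-\frac1{t(t-1)}\sum_j\Big(\sum_ia_{ij}\Big)^2\le\frac{t\,\|\lambda\|_2^2}{4(t-1)}\le\frac{\|\lambda\|_2^2}2 .$$

It follows that $\mathbb E(U-\theta)^2\le B(\lambda)^2+\|\lambda\|_2^2\le w$, which proves (14).

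Because $\theta\in[0,1]$, clipping does not increase $|U-\theta|$. Also,

$$|\operatorname{clip}(U)-U|\le(|U-\theta|-1)_+\le(U-\theta)^2/4 .$$

Combine these facts with (14), and average over $N$ and the points. ∎

**Lemma B.5 (Optimistic Regret).** Let $\mathcal K$ be the set of episodes in the completed epochs $n\ge1$. Then

$$\mathbb E\sum_{k\in\mathcal K}\big(J_k-V_k^{\pi^\star}\big)\le432H^4L\log A+\frac{HT}{24L}.$$

*Proof.* Fix a completed epoch $n\ge1$, a step $h$ and a state $s$. All vectors below are indexed by the actions at $(h,s)$. Write $b=b_h^n(s,\cdot)$, $\mu=\mu_h^n(\cdot|s)$, and

$$\Delta_k=\langle\pi_h^{(k)}-\pi_h^\star,\widetilde Q_{k,h}\rangle(s),\qquad\Phi_n=\mathbb E\,\mathrm{KL}\big(\pi_h^\star(\cdot|s)\,\|\,\pi_{1,h}^n(\cdot|s)\big).$$

Let $\bar\omega(a)$ be the mean of $\omega(Z,(s,a))$ over a $d_h^{\mu^n}$-log $Z$. This vector is determined by $\mathcal H_{n-1}$.

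*Reduction to one episode per block.* For all episodes $k$ of a block, $\Delta_k$ is determined before that block's permutation is drawn. With $k_t$ as in Lemma A.2(c), this gives

$$\mathbb E\sum_{k\text{ in epoch }n}\Delta_k=M\,\mathbb E\sum_{t=1}^L\Delta_{k_t}.$$

*Regret at the state.* Condition on $\mathcal C$ from Lemma A.2(c). The vectors $q_t=(1-b)f_t(s,\cdot)$ are then fixed, and $\Delta_{k_t}=3H\langle\pi_t-\pi^\star,q_t\rangle$.

Let $e_t=\widehat g_{t,h}(s,\cdot)-\frac1L\sum_{i\le t}q_i$. By Lemma B.4, these errors satisfy the hypotheses of Lemma B.3 with

$$\delta_t(a)=(1-b(a))\,\mathbb E\big[w_{t/L}(Z_{\le t},(s,a))\mid\mathcal C\big],\qquad\bar\delta=(1-b)\bar\omega .$$

The condition $\pi_1\le e^{3\eta}\mu$ is Lemma A.2(a) for epoch $n-1$. Apply Lemma B.3, multiply by $3HM$, and take expectations. With $\eta=1/(9H)$ and $m=15H$, we obtain

$$\mathbb E\sum_{k\text{ in epoch }n}\Delta_k\le27H^2ML(\Phi_n-\Phi_{n+1})+\frac M{24}+ML\,\mathbb E\langle\pi^\star+\mu,\ m(1-b)\bar\omega\rangle .\tag{15}$$

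*Cancellation by the bonus.* By Lemma A.2(b), $\mathbb E[1-b\mid\mathcal H_{n-1}]=(1-\bar\omega)^m$. For $z\in[0,1]$ we have $(1+mz)(1-z)^m\le1$. Hence, coordinatewise,

$$\mathbb E\big[m(1-b)\bar\omega\mid\mathcal H_{n-1}\big]\le\mathbb E\big[b\mid\mathcal H_{n-1}\big].$$

Since $\mu$ is determined by $\mathcal H_{n-1}$, the last term of (15) is at most $ML\,\mathbb E\langle\pi^\star+\mu,b\rangle$. The epoch has $ML$ episodes, so

$$\mathbb E\sum_{k\text{ in epoch }n}\big(\Delta_k-\langle\pi^\star+\mu,b\rangle\big)\le27H^2ML(\Phi_n-\Phi_{n+1})+\frac M{24}.\tag{16}$$

*Summation.* Sum (16) over the completed epochs $n\ge1$, of which there are at most $T/(ML)$. Since $\Phi_1\le\log A$ and every $\Phi_n\ge0$, the total is at most $27H^2ML\log A+T/(24L)$.

Integrate over the law of $s_h$ under $\pi^\star$, which is deterministic and the same in every episode, and sum over $h$. By (10) and $R_{k,h}\ge1$, the result bounds $\mathbb E\sum_{k\in\mathcal K}(J_k-V_k^{\pi^\star})$. Substitute $M=16H$. ∎

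**Proof of Theorem 4.1.** Epoch $0$ and the incomplete final epoch contribute at most $2ML\cdot H=32H^2L$. Lemmas B.2 and B.5, together with $D\ge1$ and $A\ge2$, give

$$\mathrm{Reg}_T\le480H^4L\log A+120H^3\varepsilon T+\frac{3841H^3DT}L .$$

Let $L_0=\sqrt{DT/(H\log A)}$. If $L_0\ge1$, then $L_0\le L\le2L_0$, and the first claim follows. If $L_0<1$, then $H\log A>T$, and the claimed bound exceeds the trivial bound $HT$.

The second claim is trivial if $\varepsilon_T=1$. Otherwise, monotonicity of $\mathfrak s$ gives $\mathfrak s(v)\le T\varepsilon_T^2$ for all $v\in(\varepsilon_T,1]$. Since $\varepsilon_T\ge T^{-1/2}$, we may take $\varepsilon=\varepsilon_T$ and $D=T\varepsilon_T^2\log(eT)$. ∎

## C Analysis of the Minimax Regret

**Proof of Theorem 4.2.** Let $v=\varepsilon_T/2$. Then $\mathfrak s(v)>Tv^2$, so there is a $v$-star $(x_i,f_i)_{i\le r}$ with $r=\lceil Tv^2\rceil\le T$.

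We have $\sum_j\sum_{i\ne j}f_i(x_j)^2<rv^2$. Thus at least $r/2$ indices $j$ satisfy $\sum_{i\ne j}f_i(x_j)^2\le2v^2$. Keep only these indices and rename them $1,\dots,A$. Then

$$A\ge Tv^2/2\ge48,\qquad\sum_{i=1}^Af_i(x_j)^2\le3v^2\quad\text{for all }j\in[A].\tag{17}$$

Let $\theta=1/24$. In instance $i\in[A]$, arm $j$ has Bernoulli costs with mean $\frac12-\theta f_i(x_j)$. This mean has the required form, because $-2\theta f_i\in\mathcal F$. In instance $0$, all means are $\frac12$. Let $\mathbb P_i$ be the law of the interaction in instance $i$.

For $|z|\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12-z))\le3z^2$. The chain rule and (17) give

$$\frac1A\sum_{i=1}^A\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{9\theta^2v^2T}A\le18\theta^2 .$$

By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_i$ is at most $3\theta=1/8$.

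Let $j_k$ be the arm played in round $k$, and put $G_i=\frac1T\sum_kf_i(x_{j_k})\in[-v,v]$. By Cauchy–Schwarz and (17), every sequence of plays satisfies $\frac1A\sum_iG_i\le v\sqrt{3/A}\le v/4$. Therefore

$$\frac1A\sum_i\mathbb E_iG_i\le\frac v4+2v\cdot\frac18=\frac v2 .$$

The regret in instance $i$ is $\theta T(v-\mathbb E_iG_i)$. Its average over $i$ is at least $\theta Tv/2=T\varepsilon_T/96$. ∎

**Proof of Theorem 4.3.** Let $\mathcal F=\operatorname{conv}\{2g-1:g\in\mathcal G\}$. This is a ball. It contains each $g\in\mathcal G$, since $g$ is the average of $1$ and $2g-1$. Composition with $\phi$ cannot increase the star number. Theorem 4.1, applied to $\mathcal F\circ\phi$ with $A\le T$, gives the upper bound.

For the lower bound, use a single state and the arms from Theorem 4.2, with zero loss after the first step. All backups are constants, so they lie in $\mathcal G\circ\phi$.

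Each mean loss $(1+f)/2$ in Theorem 4.2 lies in $\operatorname{conv}\mathcal G$. Draw the first-step losses i.i.d. from a finitely supported distribution on $\mathcal G$ with this mean, and let the costs be Bernoulli. The learner's observations then have the same law as in the stochastic instance.

The expected total loss of the best arm in hindsight is at most that of the best arm for the mean. Hence the regret, averaged over the loss sequence, is at least $T\varepsilon_T/96$ in some instance. Some fixed sequence has regret at least this average. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Duality).** Suppose $W=\sup_{f\in\mathcal F}[uf(x)-\frac14\|f\|_Z^2]$ is finite. Then (2) has a unique minimizer, and its minimum value is $W$.

*Proof.* For all vectors $\lambda$ and $z$, we have $\lambda^\top z\le\|\lambda\|_2^2+\|z\|_2^2/4$. Hence $B(\lambda)+\|\lambda\|_2^2\ge W$ for every $\lambda$.

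The convex set $C=\{(uf(x),f(Z)):f\in\mathcal F\}$ is disjoint from the open convex set $O=\{(r,z):r>W+\|z\|_2^2/4\}$. By separation, some $(a,\lambda)\ne0$ satisfies

$$ar-\lambda^\top z\le ar'-\lambda^\top z'\qquad\text{for all }(r,z)\in C,\ (r',z')\in O .$$

Letting $r'\to\infty$ shows that $a\ge0$. If $a=0$, then $\lambda=0$ because $z'$ is arbitrary, a contradiction. So we may take $a=1$. By the symmetry of $\mathcal F$,

$$B(\lambda)\le\inf_{z'}\big[W+\|z'\|_2^2/4-\lambda^\top z'\big]=W-\|\lambda\|_2^2 .$$

The minimizer is unique by strict convexity. ∎

**Lemma D.2 (Locally Linear Classes).** Suppose the domain is partitioned into $N$ cells. Suppose that each cell has a $d$-dimensional function space that approximates every $f\in\mathcal F$ on the cell to uniform error $\zeta$. Then $\mathfrak s(v)\le16dN$ whenever $v\ge8\sqrt d\,\zeta$.

*Proof.* Suppose that one cell contains a $v$-star of size $r=16d$. The matrix $G_{ij}=f_i(x_j)/v$ has trace $r$ and satisfies $\|G\|_F<\sqrt{2r}$.

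There is a matrix $G'$ of rank at most $d$ whose entries differ from those of $G$ by at most $\zeta/v\le1/(2\sqrt r)$. Thus $\operatorname{tr}G'\ge r/2$ and $\|G'\|_F<2\sqrt r$. This gives

$$d\ge\operatorname{rank}G'\ge\frac{(\operatorname{tr}G')^2}{\|G'\|_F^2}>\frac r{16}=d,$$

a contradiction. ∎

Taking $N=1$ covers the linear and misspecified cases. For a $\beta$-Hölder ball on $[0,1]^p$, Taylor polynomials on cubes of side $\rho$ have error $O(\rho^\beta)$, and their dimension depends only on $\beta$ and $p$. Choosing $\rho$ to be a small multiple of $v^{1/\beta}$ gives $\mathfrak s(v)=O(v^{-p/\beta})$.

Conversely, disjoint smooth bumps of height $v$ and width of order $v^{1/\beta}$ give $\mathfrak s(v)=\Omega(v^{-p/\beta})$ for small $v$. By Theorem 4.2, the exponent $(\beta+p)/(2\beta+p)$ is optimal.

**Lemma D.3 (Kernel Classes).** An RKHS ball of radius $B_0$ satisfies $T\varepsilon_T^2\le4(B_0^2+3)\gamma_T+2$.

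*Proof.* Let $r=\lfloor2(B_0^2+3)\gamma_T\rfloor+1$ and $v=\sqrt{2r/T}$. It suffices to prove $\varepsilon_T\le v$, so we may assume $v<1$. Let $q=\lceil v^{-2}\rceil$. Then $1\le qv^2\le2$ and $rq\le T$.

Suppose that $(x_i,f_i)_{i\le r}$ is a $v$-star. Let $\psi_i$ be the RKHS feature vector of $x_i$, and put $\Lambda_i=I+q\sum_{j<i}\psi_j\otimes\psi_j$. By Cauchy–Schwarz,

$$v^2=\langle f_i,\psi_i\rangle^2\le\|f_i\|_{\Lambda_i}^2\|\psi_i\|_{\Lambda_i^{-1}}^2\le(B_0^2+2)\|\psi_i\|_{\Lambda_i^{-1}}^2 .$$

Now take $q$ copies of each $x_i$, which is at most $T$ points in total. The matrix determinant lemma gives

$$2\gamma_T\ge\sum_{i=1}^r\log\big(1+q\|\psi_i\|_{\Lambda_i^{-1}}^2\big)\ge r\log\Big(1+\frac1{B_0^2+2}\Big)\ge\frac r{B_0^2+3}.$$

This contradicts the choice of $r$. Hence $\mathfrak s(v)<r\le Tv^2$, and so $\varepsilon_T\le v$. ∎
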